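# Approximating Maximum Cut and Satisfiability Problems in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed ε > 0, we give a deterministic algorithm that uses O(log n) bits of work space on an input of length n and finds, in any graph with nonnegative edge weights, a cut of weight at least α − ε times the optimum. Here α = .87856… is the constant of Goemans and Williamson. To our knowledge, this guarantee was previously available only in polylogarithmic space, and the best constant known in logarithmic space was 1/2. The method extends to every maximum constraint satisfaction problem of fixed arity and domain size, where it comes within any fixed ε of the integrality ratio of the basic semidefinite relaxation. We obtain logarithmic-space guarantees of .940 for MAX 2SAT, .874 for MAX DICUT and 5/6 for MAX SAT.

## 1. Introduction

An instance of MAX CUT is a loopless graph with nonnegative integer edge weights, written in binary. The task is to split the vertices into two sides so that the edges between the sides weigh as much as possible. Goemans and Williamson [1995] showed that solving a semidefinite relaxation and cutting its vectors by a random hyperplane gives, in randomized polynomial time, a performance guarantee of α − ε, where

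$$\alpha=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta}>.87856 .$$

Any larger constant is NP-hard to achieve under the Unique Games Conjecture [Khot et al. 2007; Mossel et al. 2010], and a recent preprint gives a proof without the conjecture [OpenAI 2026]. We do not improve the constant. We strengthen the theorem by lowering the resources it needs, from randomized polynomial time to deterministic logarithmic space. As usual, the input is read-only and the output is write-only. Throughout, n is the length of the input.

**THEOREM 1.1.** *For every fixed ε > 0, a deterministic algorithm using O(log n) space outputs a cut of weight at least (α − ε)Z, where Z is the optimum of the Goemans–Williamson relaxation. In particular, MAX CUT has a deterministic logarithmic-space .878-approximation algorithm.*

Section 5 proves the analogous statement for every constraint satisfaction problem of fixed arity and domain size.

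The resources needed for the guarantee α − ε have been studied at length. The rounding was derandomized by Mahajan and Ramesh [1999], and by other methods by Engebretsen et al. [2002] and Sivakumar [2002]. Arora and Kale [2007] solved the relaxation quickly by matrix multiplicative weights, and Steurer [2010] did so for general constraint satisfaction. Closest to our result are the parallel algorithms. Building on the solver of Allen-Zhu et al. [2016], Giliberti and Harris [2024] obtain the guarantee deterministically in polylogarithmic parallel time, which implies polylogarithmic space. Such solvers perform at least logarithmically many successive matrix computations, so simulating them directly takes space of order at least log² n. In logarithmic space, pairwise independence gives a guarantee of 1/2, and we know of no larger constant in earlier work. See Tantau [2007] for approximation in this model.

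Our algorithm interleaves a single run of the power method with updates of the dual variables, which we call prices. It has a constant number of phases, and within a phase the prices only rise. This monotonicity lets O(log n) steps of the power method certify approximate dual feasibility, even though the matrix changes at every step. Moreover, each entry of the Gram matrix after a step is a polynomial in a constant number of quantities from the preceding step. A phase is therefore an arithmetic circuit of depth O(log n), and such circuits can be evaluated exactly in logarithmic space [Ben-Or and Cleve 1992; Chiu et al. 2001].

Several other ingredients are borrowed. Joining the occurrences of a variable by an expander is due to Papadimitriou and Yannakakis [1991]. Phases with rising prices are familiar from packing algorithms [Young 2001], and feedback on squared amplitudes has been used as a heuristic for Ising problems [Leleu et al. 2019]. Our rounding is the variable folding of Raghavendra and Steurer [2009], carried out with the four-wise independent sketch of Alon et al. [1999].

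Section 2 describes the algorithm, Section 3 proves its guarantee, and Section 4 bounds its space. Section 5 treats other problems, and Section 6 lists open questions.

## 2. The Approximation Algorithm for MAX CUT

For matrices, ⟨A,B⟩ = tr(AᵀB), and ‖A‖ is the Frobenius norm. We write A ⪰ B if A − B is positive semidefinite.

### 2.1 The Relaxation

We write the relaxation in a form that will also serve in Section 5. A *system of width r* ≥ 2 consists of a set of indices and m ≥ 1 constraints. Constraint c has a list of r indices (repetitions are allowed), a nonempty set of *patterns* $\Psi_c\subseteq\{-1,0,1\}^r$, and a payoff $f_c:\Psi_c\to\{0,1\}$.

For a distribution μ on $\Psi_c$, let $G(\mu)=E_\mu[\psi\psi^T]$ and $f_c(\mu)=E_\mu[f_c(\psi)]$. Given a vector $v_i$ for each index i, let $\mathrm{Gram}_c(v)$ be the r × r Gram matrix of the vectors on the list of c. We consider the following program over vectors and distributions:

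$$
(R)\qquad \text{Max }\sum_c f_c(\mu_c)\qquad\text{subject to: }\ \mathrm{Gram}_c(v)=G(\mu_c)\quad\forall c .
$$

It is feasible for all the systems we use. We denote its optimum by Z\*.

For an unweighted multigraph, the indices are the vertices and the constraints are the edges. We take r = 2 and $\Psi_c=\{-1,1\}^2$, with payoff 1 when the two signs differ. Then (R) is the Goemans–Williamson relaxation.

Fix a constant δ ≤ 1/(2r²) whose reciprocal is a power of two. We remove weights as follows. Suppose there are m₀ constraints, with weights $w_c$ of sum w > 0. Put ω = δw/m₀, and replace constraint c by $\lfloor w_c/\omega\rfloor$ unweighted copies. Then 1 ≤ m ≤ m₀/δ and ωm ≤ w. For every solution, integral or relaxed, the weighted value is at least ω times the unweighted value and exceeds it by at most δw.

### 2.2 Reducing the Degree

A *port* is a position in the list of a constraint, so there are N = rm ports. The r ports of a constraint form its *block*. The ports holding a given index form the *cloud* of that index.

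We place a bounded-degree expander on each cloud. The 8-regular multigraph on $\mathbb Z_s^2$ that joins (x,y) to

$$(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad (x,\,y\pm2x),\quad (x,\,y\pm(2x+1))$$

has second eigenvalue at most 5√2 (see Hoory et al. [2006, Theorem 8.2]). For a cloud of size g, take s = ⌈√g⌉, so that g ≤ s² ≤ 2g. Number the vertices and the ports from zero, identify vertex j with port j mod g, and discard loops.

Let L be the N × N Laplacian of the union of these graphs. Each row of L has at most 17 nonzero entries, whose absolute values sum to at most 32. Since 8 − 5√2 > 1/2,

$$x^TLx\ \ge\ \tfrac12\,|x-\bar x|^2\qquad\forall x\in\mathbb R^N, \tag{1}$$

where $\bar x$ is obtained by averaging x over each cloud. Also, Lx = 0 if x is constant on each cloud.

### 2.3 The Algorithm

Set

$$b=\frac{32+r}{\delta},\qquad K=r(3+2rb^2)^2,\qquad \eta=\frac{\delta}{K^2},\qquad T=\frac{\lceil\log_2(mK/\delta^2)\rceil}{\eta\delta}.$$

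The first three are constants, and T = O(log n).

We maintain two N × N matrices, both initially zero. The price matrix Λ is symmetric and block diagonal, with an r × r block $\Lambda_c$ for each constraint. The other matrix is V, and $V_c$ denotes the r × N matrix formed by its rows in block c. We use the same notation for the rows of products such as BV, where

$$B=L/\delta+\Lambda .$$

1. Perform δ⁻² *phases*, each consisting of the following operations.

   (a) *Markdown.* For each c, choose $\psi_c\in\Psi_c$ maximizing $f_c(\psi)+\psi^T\Lambda_c\psi$, and subtract $\delta\psi_c\psi_c^T$ from $\Lambda_c$.

   (b) *Reset.* Set V = δI.

   (c) Perform T *steps*. In a step, record the current V and then update simultaneously
   $$V\leftarrow(I-\eta B)V,\qquad \Lambda_c\leftarrow\Lambda_c+\eta V_cV_c^T\quad\forall c .$$

2. Place all the recorded matrices side by side and multiply by δ/K, obtaining a matrix W with one row per port. For each index i, let $v_i$ be the average of the rows in its cloud (zero if the cloud is empty).

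3. Let S be a matrix with δ⁻² rows whose entries are four-wise independent uniform signs. Let $u_i'=\delta Sv_i$. Obtain $u_i$ by rounding each coordinate of $u'_i$ toward zero to a multiple of δ². If the result has length greater than 2, replace it by zero.

4. Try every S in a sample space of polynomial size. For each, try every cut in which vertices with equal $u_i$ lie on the same side. Output the best cut found.

The vectors $u_i$ lie in a set whose size depends only on δ, so only a constant number of cuts are tried for each S. Parts 1–3 make sense for any system.

## 3. Analysis of the Algorithm

Let $\mu_c$ be the empirical distribution of the δ⁻² patterns chosen for c, and let $\tau=\delta^{1/4}$.

**THEOREM 3.1.** *For any system for which (R) is feasible, there are a matrix S in the sample space and a set of* good *constraints such that*

$$\sum_{c\text{ good}}f_c(\mu_c)\ \ge\ Z^*-8r^2\tau m,$$

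*and, for every good c, each entry of $\mathrm{Gram}_c(u)-G(\mu_c)$ has absolute value at most 2τ.*

We first derive the guarantee for MAX CUT.

**COROLLARY 3.2.** *If τ ≤ 1/4, the algorithm outputs a cut of weight at least (α − 74τ)Z.*

PROOF. Let c = {i,j} be a good edge, and let ρ be the off-diagonal entry of $G(\mu_c)$, so that $f_c(\mu_c)=(1-\rho)/2$. The angle θ between $u_i$ and $u_j$ satisfies

$$|\cos\theta-\rho|\le \frac{4\tau}{1-2\tau}\le8\tau .$$

As in Goemans and Williamson [1995], a random hyperplane separates the two vectors with probability

$$\theta/\pi\ \ge\ \alpha(1-\cos\theta)/2\ \ge\ \alpha f_c(\mu_c)-4\tau .$$

Every hyperplane cut is among the cuts tried, so one of them contains at least αZ\* − 36τm edges of the multigraph. Since ωZ\* ≥ Z − δw, its weight is at least αZ − 37τw. Finally, Z ≥ w/2. □

Theorem 3.1 rests on three lemmas. The first bounds the process independently of m and T. The second shows that the prices become almost dual feasible, and the third that the recorded vectors are almost feasible and almost optimal.

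Write Λ = P − Q, where $P_c$ is the sum of the increments $\eta V_cV_c^T$ made so far and $Q_c$ is the sum of the markdowns $\delta\psi_c\psi_c^T$ made so far.

**LEMMA 3.3.** *At all times, $\|V_c\|^2+\|P_c\|^2\le K$ for every c, and B has spectral norm at most 2√K.*

**LEMMA 3.4.** *Before each markdown, B ⪰ −δI.*

**LEMMA 3.5.** *The vectors $v_i$ and distributions $\mu_c$ satisfy*

(a) $\sum_c f_c(\mu_c)\ge Z^*-2r^2\delta m$;

(b) $\sum_c\|\mathrm{Gram}_c(v)-G(\mu_c)\|\le10\sqrt{r\delta}\,m$;

(c) $\sum_c\operatorname{tr}\mathrm{Gram}_c(v)\le2N$.

PROOF OF LEMMA 3.3. Write B = C + P, where C = L/δ − Q. The entries of Q have absolute value at most 1/δ. Hence, throughout the run, the entries of C are bounded in absolute value by those of one fixed nonnegative matrix $\bar C$ with row sums at most b.

Let $e_c=\|V_c\|^2+\|P_c\|^2$. Fix a moment, and assume that $e_c\le K$ held for all c at all earlier moments. Let ℓ be the present value of $\max_c\operatorname{tr}P_c$. Summing over the steps taken so far, we have

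$$\eta\sum\|V_c\|^2=\operatorname{tr}P_c\le\ell .$$

For the row of a port p, the Cauchy–Schwarz inequality gives $|(CV)_p|^2\le b\sum_{p'}\bar C_{pp'}|V_{p'}|^2$. Therefore

$$\eta\sum\|(CV)_c\|^2\le rb^2\ell .$$

In one step, $\|V_c\|^2$ acquires the term $-2\eta\langle V_c,P_cV_c\rangle$, and $\|P_c\|^2$ acquires the term $2\eta\langle P_c,V_cV_c^T\rangle$. These cancel. The change in $e_c$ is thus

$$
\begin{aligned}
&-2\eta\langle V_c,(CV)_c\rangle+\eta^2\|(CV)_c+P_cV_c\|^2+\eta^2\|V_cV_c^T\|^2\\
&\qquad\le(\eta+3K\eta^2)\|V_c\|^2+(\eta+2\eta^2)\|(CV)_c\|^2\\
&\qquad\le2\eta\left(\|V_c\|^2+\|(CV)_c\|^2\right),
\end{aligned}
$$

where we used the induction hypothesis and 3Kη ≤ 1. Markdowns do not change $e_c$. Each of the δ⁻² resets raises it by at most rδ². So the present value e of $\max_c e_c$ satisfies

$$e\le r+2(1+rb^2)\ell .$$

On the other hand, $\operatorname{tr}P_c\le\sqrt r\,\|P_c\|$, so $\ell\le\sqrt{re}$. Together these inequalities give $\sqrt e\le\sqrt r\,(3+2rb^2)=\sqrt K$, which completes the induction.

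The symmetric matrix C has spectral norm at most b. That of B is therefore at most b + √K ≤ 2√K. □

PROOF OF LEMMA 3.4. Before the first markdown, B = L/δ ⪰ 0. It remains to prove the inequality at the end of a phase.

Let $B_t$ be the value of B after t steps of the phase, and put $M_t=I-\eta B_t$. Steps add positive semidefinite matrices to B. Together with Lemma 3.3, this gives

$$M_0\succeq M_1\succeq\dots\succeq M_T\succ0 .$$

Suppose that $B_T$ has an eigenvalue below −δ, with unit eigenvector $y_T$, and let λ = 1 + ηδ. Going backward in time, define $y_t=M_ty_{t+1}$. We claim that, for t < T,

$$y_t^TM_ty_t\ge\lambda|y_t|^2\qquad\text{and}\qquad|y_t|\ge\lambda|y_{t+1}| .$$

The first inequality holds for t = T. Assume it for t + 1, and let $a_j=y_{t+1}^TM_t^jy_{t+1}$. Since $M_t\succeq M_{t+1}$, we have $a_1/a_0\ge\lambda$. Since $M_t\succ0$, the Cauchy–Schwarz inequality gives

$$a_3/a_2\ \ge\ a_2/a_1\ \ge\ a_1/a_0 .$$

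Thus $a_3\ge\lambda a_2$ and $a_2\ge\lambda^2a_0$, which are the two claims for t.

At the end of the phase, $V=\delta M_{T-1}\cdots M_0$, so the transpose of V maps $y_T$ to $\delta y_0$. Since $\lambda^{1/(\eta\delta)}\ge2$, the choice of T yields

$$\|V\|\ \ge\ \delta|y_0|\ \ge\ \delta\lambda^T\ \ge\ mK/\delta .$$

But Lemma 3.3 gives $\|V\|\le\sqrt{mK}$, a contradiction. □

PROOF OF LEMMA 3.5. Let $F=\sum_cf_c(\mu_c)$, and let

$$X=WW^T=\eta\delta\sum VV^T,$$

where the sum is over the recorded matrices. At the end of the run, the diagonal block of X belonging to c is

$$X_c=\delta P_c=G(\mu_c)+\delta\Lambda_c. \tag{2}$$

We follow the potential $\|\Lambda\|^2+\|V\|^2$, which starts at zero, through the three kinds of operation.

*Markdowns.* Take an optimal solution of (R), with distributions $\mu_c^*$. Give each port the vector of its index, and let X\* be the resulting N × N Gram matrix. Then X\* ⪰ 0, ⟨L,X\*⟩ = 0 and tr X\* ≤ N. By Lemma 3.4, ⟨Λ,X\*⟩ ≥ −δN before the markdown. The pattern $\psi_c$ is at least as good as a random pattern from $\mu^*_c$, so

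$$\sum_c\left(f_c(\psi_c)+\psi_c^T\Lambda_c\psi_c\right)\ \ge\ Z^*+\langle\Lambda,X^*\rangle\ \ge\ Z^*-\delta N .$$

The markdown therefore changes the potential by

$$\sum_c\left(-2\delta\,\psi_c^T\Lambda_c\psi_c+\delta^2|\psi_c|^4\right)\ \le\ 2\delta\Big(\sum_cf_c(\psi_c)-Z^*\Big)+2\delta^2N+\delta^2r^2m .$$

*Resets.* Each raises the potential by at most δ²N.

*Steps.* By Lemma 3.3, the change is

$$2\eta\langle\Lambda-B,VV^T\rangle+\eta^2\|BV\|^2+\eta^2\sum_c\|V_cV_c^T\|^2\ \le\ -\frac{2\eta}{\delta}\langle L,VV^T\rangle+5K\eta^2\|V\|^2 .$$

From now on, Λ denotes the final price matrix. Adding all the changes and using 5Kη/δ ≤ 1, we obtain

$$\|\Lambda\|^2\ \le\ \frac2\delta(F-Z^*)+3N+r^2m-\frac2{\delta^2}\langle L,X\rangle+\operatorname{tr}X .$$

By (2), $\operatorname{tr}X\le N+\delta\sqrt N\,\|\Lambda\|\le\frac32N+\frac12\|\Lambda\|^2$. Since N = rm and r ≥ 2, it follows that

$$\frac12\|\Lambda\|^2+\frac2{\delta^2}\langle L,X\rangle+\frac2\delta(Z^*-F)\ \le\ 4r^2m. \tag{3}$$

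The first two terms are nonnegative, which proves (a).

Since F − Z\* ≤ m and 4r² ≤ 2/δ, inequality (3) also gives

$$\delta^2\|\Lambda\|^2\le8\delta m\qquad\text{and}\qquad\langle L,X\rangle\le2\delta m .$$

In particular, $\|W\|^2=\operatorname{tr}X\le N+\sqrt{8\delta mN}\le2N$. Let $\bar W$ be obtained by averaging the rows of W over each cloud. Then $\mathrm{Gram}_c(v)=\bar W_c\bar W_c^T$ and $\|\bar W\|\le\|W\|$, which proves (c).

By (1), $\|W-\bar W\|^2\le2\langle L,X\rangle\le4\delta m$. Using (2) and the Cauchy–Schwarz inequality, we conclude that

$$
\begin{aligned}
\sum_c\|\mathrm{Gram}_c(v)-G(\mu_c)\|
&\le(\|W\|+\|\bar W\|)\,\|W-\bar W\|+\sqrt m\,\delta\|\Lambda\|\\
&\le\left(2\sqrt{8r\delta}+\sqrt{8\delta}\right)m\ \le\ 10\sqrt{r\delta}\,m .
\end{aligned}
$$

This proves (b). □

PROOF OF THEOREM 3.1. For a row ξ of S, the product $(\xi\cdot v_i)(\xi\cdot v_j)$ has mean $v_i\cdot v_j$ and variance at most $2|v_i|^2|v_j|^2$. The products for different rows are uncorrelated. These facts use only four-wise independence. Hence

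$$E\,\|\mathrm{Gram}_c(u')-\mathrm{Gram}_c(v)\|\le\sqrt2\,\delta\operatorname{tr}\mathrm{Gram}_c(v).$$

By parts (b) and (c) of Lemma 3.5, some S satisfies

$$\sum_c\|\mathrm{Gram}_c(u')-G(\mu_c)\|\le\left(10\sqrt{r\delta}+3r\delta\right)m .$$

Call c good if its term in this sum is at most τ. At most (10√r + 3r)τm constraints are not good. The first assertion now follows from Lemma 3.5(a), because 2r² + 10√r + 3r ≤ 8r².

For an index i of a good constraint, $|u_i'|^2\le1+\tau\le2$, so $u_i$ is not replaced by zero. Rounding moves each vector by at most δ and does not lengthen it. It therefore changes each entry of the Gram matrix of a good constraint by at most 2√2 δ. This is at most τ, because δ ≤ 1/8. □

## 4. Implementation in Logarithmic Space

We use two standard facts. A composition of a constant number of logarithmic-space functions is computable in logarithmic space, by recomputing intermediate bits on demand. Integer addition, multiplication and comparison are computable in logarithmic space.

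We also use a theorem of Chiu et al. [2001] (see also Hesse et al. [2002]). Suppose we are given polynomially many distinct O(log n)-bit primes, together with the residues of a nonnegative integer smaller than their product. Then the binary expansion of that integer can be computed in O(log n) space.

The first lemma below is a known consequence of this theorem and the method of Ben-Or and Cleve [1992]. We include its proof for completeness.

**LEMMA 4.1.** *Consider an arithmetic circuit of description length n and depth O(log n), with addition and multiplication gates of fan-in two and with rational inputs. The exact values of its gates can be output in O(log n) space, as fractions that need not be reduced.*

**LEMMA 4.2.** *Given the system and the prices at the start of a phase, the recorded matrices of the phase and the prices at its end can be computed in logarithmic space.*

PROOF OF LEMMA 4.1. Carrying numerators and denominators separately at most doubles the depth, so assume that the inputs are integers. A value at depth d has $O(2^dn)$ bits, which is polynomial in n. After adding a large power of two to make it nonnegative, it suffices to compute it modulo any given O(log n)-bit prime.

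Keep three registers R₁, R₂, R₃ modulo the prime. For each gate g and each i ≠ j, we define recursively a routine that performs $R_i\leftarrow R_i\pm gR_j$ and leaves the other registers unchanged. For an input this is immediate, and for a sum we call the routines of the two summands. For a product g = hh′, let k be the third register and perform

$$R_k\leftarrow R_k+h'R_j,\qquad R_i\leftarrow R_i\pm hR_k,\qquad R_k\leftarrow R_k-h'R_j,\qquad R_i\leftarrow R_i\mp hR_k .$$

Starting from $R_i=0$ and $R_j=1$, the routine with sign + computes g.

The recursion stack needs only a constant number of bits per level: the roles of the registers, the sign, and the position in the routine. The name of the current gate is recovered when needed by following the stack from the top gate. □

PROOF OF LEMMA 4.2. The matrix L is computable in logarithmic space, by counting to find the size of a cloud and the rank of a port in it. The markdown takes a constant number of rational operations and comparisons per constraint.

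For the steps, computing $V_cV_c^T$ from V would cost depth log N each time. We instead carry the whole matrix $Y=VV^T$ along with V and Λ. Initially Y = δ²I. With M = I − η(L/δ + Λ), a step is the simultaneous update

$$V\leftarrow MV,\qquad Y\leftarrow MYM,\qquad\Lambda_c\leftarrow\Lambda_c+\eta Y_c,$$

where $Y_c$ is the diagonal block of Y belonging to c.

The nonzero entries in any row or column of M lie in at most 17 + r positions, which are known in advance. Each new entry is therefore given by an expression of constant size in the old entries. The T steps form a circuit with O(N²T) gates and depth O(T) = O(log N). It can be written down in logarithmic space, and Lemma 4.1 evaluates it. □

PROOF OF THEOREM 1.1. Choose δ so that τ ≤ min(1/4, ε/74). The guarantee is Corollary 3.2, so only the space remains to be bounded.

The multiplicities $\lfloor w_c/\omega\rfloor$ are at most m₀/δ and can be found by counting and comparing. Part 1 of the algorithm is a composition of δ⁻² applications of Lemma 4.2. The sums in parts 2 and 3 are circuits of logarithmic depth, and the rounding needs a constant number of comparisons per coordinate.

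Four-wise independent signs are obtained by taking one bit of each value of a random polynomial of degree at most three over a field of characteristic two and polynomial size. The polynomial is described by O(log n) bits. Part 4 stores the current and the best such polynomial, the corresponding constant-size tables assigning sides to vectors, and counters. □

## 5. Generalizations

### 5.1 Constraint Satisfaction Problems

Fix a finite set Γ of predicates of arity at most k over the domain [q] = {1,…,q}, where q ≥ 2. An instance of MAX CSP(Γ) is a list of constraints with nonnegative integer weights. Each applies a predicate of Γ to distinct variables.

The *basic relaxation* has a unit vector $v_0$, a vector $v_{i,a}$ for each variable i and value a, and a distribution $\mu_c$ on the assignments to each constraint c. It maximizes the weighted sum of the probabilities that $\mu_c$ satisfies c, subject to

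$$v_0\cdot v_{i,a}=\Pr_{\mu_c}[x_i=a],\qquad v_{i,a}\cdot v_{j,a'}=\Pr_{\mu_c}[x_i=a,\ x_j=a']$$

for all variables i, j of c, including i = j. Let $\alpha_\Gamma$ be the infimum, over instances of positive value, of the optimum divided by the value of the relaxation.

**THEOREM 5.1.** *For fixed Γ and ε > 0, MAX CSP(Γ) has a deterministic $(\alpha_\Gamma-\varepsilon)$-approximation algorithm that uses O(log n) space.*

Under the Unique Games Conjecture, every constant guarantee above $\alpha_\Gamma$ is NP-hard [Raghavendra 2008]. Under that conjecture, then, every constant guarantee other than $\alpha_\Gamma$ itself is either NP-hard or attainable in logarithmic space.

To describe the algorithm, first discard the constraints whose predicate is identically false, and remove the weights as in Section 2.1. Form a system of width r = kq whose indices are the pairs (i,a). The patterns of a constraint are the indicator vectors of the assignments to its variables. A short list is padded by repeating its last index, and its patterns by repeating their last entry. The optimum Z\* of (R) is at least that of the basic relaxation of the unweighted instance.

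Run parts 1–3 of the algorithm. In addition, give the variables pairwise independent uniform colors from a set of size 1/δ. The *class* of variable i consists of its color and the tuple $(u_{i,1},\dots,u_{i,q})$. There are a constant number of classes. Try every S, every coloring in a sample space of polynomial size, and every assignment of values to classes, and output the best assignment. By Section 4, this takes O(log n) space.

The analysis needs a version of the robustness theorem of Raghavendra and Steurer [2009]. In the rest of this subsection, implied constants depend only on k and q, τ is sufficiently small, and $\gamma=\tau^{1/(2k)}$.

**LEMMA 5.2.** *Suppose that an instance J has vectors $u_{i,a}$ and distributions $\mu_c$ with*

$$\Big|u_{i,a}\cdot u_{j,a'}-\Pr_{\mu_c}[x_i=a,\ x_j=a']\Big|\le2\tau$$

*for every constraint c, all variables i, j of c, and all a, a′. Then the basic relaxation of J has a feasible solution whose distributions are within O(γ) of the $\mu_c$ in total variation.*

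PROOF OF THEOREM 5.1. Take S from Theorem 3.1. Take a coloring under which at most k²δm constraints contain two variables of the same color. Keep only the good constraints with no repeated color, and replace each variable by its class. This gives an instance J of MAX CSP(Γ) to which Lemma 5.2 applies.

The relaxation of J has value at least Z\* − O(γ)m. Some assignment to the classes therefore satisfies at least $\alpha_\Gamma Z^*-O(\gamma)m$ constraints. In the original instance, its weight is at least $\alpha_\Gamma\mathrm{OPT}-O(\gamma)w$. A random assignment shows that $\mathrm{OPT}\ge q^{-k}w$, so a sufficiently small δ gives the theorem. □

PROOF OF LEMMA 5.2. We may ignore variables that occur in no constraint. For each other variable i, let $p_i$ be its marginal distribution under one $\mu_c$ containing it. Its marginal under any other differs from $p_i$ by at most 4τ in each entry. Define

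$$h_{i,a}=u_{i,a}-p_i(a)\sum_{a'}u_{i,a'} .$$

Then $\sum_ah_{i,a}=0$. For i, j in c, the product $h_{i,a}\cdot h_{j,a'}$ is within O(τ) of the covariance under $\mu_c$ of the indicators of $x_i=a$ and $x_j=a'$.

Let $\tilde p_i(a)=(1-\gamma)p_i(a)+\gamma/q$. For a distribution p, write $C(p)=\operatorname{diag}(p)-pp^T$. Let Π be the projection orthogonal to the all-ones vector in $\mathbb R^q$. Concavity of covariance gives

$$C(\tilde p_i)\succeq(1-\gamma)C(p_i)+(\gamma/q)\Pi .$$

The Gram matrix $H_i$ of $h_{i,1},\dots,h_{i,q}$ is within O(τ) of $C(p_i)$, and both matrices annihilate the all-ones vector. Hence

$$C(\tilde p_i)-(1-\gamma)^2H_i\ \succeq\ (\gamma/q-O(\tau))\Pi\ \succeq\ 0 .$$

Choose vectors $z_{i,a}$ whose Gram matrix is the left side, using a new orthogonal subspace for each i. Let $v_0$ be a unit vector orthogonal to all the vectors so far, and put

$$v_{i,a}=\tilde p_i(a)v_0+(1-\gamma)h_{i,a}+z_{i,a}.$$

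Then $\sum_av_{i,a}=v_0$ and $v_0\cdot v_{i,a}=\tilde p_i(a)$, and the Gram matrix of $v_{i,1},\dots,v_{i,q}$ is $\operatorname{diag}(\tilde p_i)$.

Now fix a constraint c, of arity d. Obtain $\tilde\mu$ from $\mu_c$ by independently replacing each value, with probability γ, by a uniform value. Every assignment has probability at least $(\gamma/q)^k=\sqrt\tau/q^k$ under $\tilde\mu$. For distinct variables i, j of c, the discrepancies

$$\Delta_i(a)=\tilde p_i(a)-\Pr_{\tilde\mu}[x_i=a],\qquad\Delta_{ij}(a,a')=v_{i,a}\cdot v_{j,a'}-\Pr_{\tilde\mu}[x_i=a,\ x_j=a']$$

are O(τ), because the replacement multiplies covariances between distinct variables by (1 − γ)². Each $\Delta_i$ sums to zero, and the marginals of $\Delta_{ij}$ are $\Delta_i$ and $\Delta_j$. It follows that the signed measure

$$\nu(x)=q^{1-d}\sum_i\Delta_i(x_i)+q^{2-d}\sum_{i<j}\left(\Delta_{ij}(x_i,x_j)-\frac{\Delta_i(x_i)+\Delta_j(x_j)}q\right)$$

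has total mass zero and marginals $\Delta_i$ and $\Delta_{ij}$. Since ν(x) = O(τ), the measure $\tilde\mu+\nu$ is nonnegative. It agrees exactly with the vectors v, and it is within kγ + O(τ) of $\mu_c$. □

### 5.2 MAX 2SAT and MAX DICUT

Known rounding analyses proceed one constraint at a time and use only inequalities valid for distributions on that constraint. They therefore give lower bounds on $\alpha_\Gamma$. The bound is .9401 for MAX 2SAT [Lewin et al. 2002; Brakensiek et al. 2024] and .87446 for MAX DICUT [Brakensiek et al. 2023].

**COROLLARY 5.3.** *There are deterministic logarithmic-space algorithms with guarantees .940 for MAX 2SAT and .874 for MAX DICUT.*

### 5.3 MAX SAT

Here clauses may have any length. Let $\alpha_k$ be the ratio $\alpha_\Gamma$ for clauses of length at most k, and let $\alpha_{\rm SAT}=\inf_k\alpha_k$. Deng [2026, Theorem 1.2] rounds the spanning-tree relaxation so that every clause is satisfied with probability at least .833334 times its relaxed value. The inequalities of that relaxation hold for every distribution on a clause, so $\alpha_{\rm SAT}>5/6$.

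**COROLLARY 5.4.** *For every fixed ε > 0, MAX SAT has a deterministic logarithmic-space $(\alpha_{\rm SAT}-\varepsilon)$-approximation algorithm. In particular, it has one with guarantee 5/6.*

PROOF. Remove repeated literals, and set aside empty and tautological clauses. Let β ≤ ε/2 be a small power of 1/2, and let k = β⁻². Apply Theorem 5.1 with error β to the clauses of length at most k, and give any remaining variables arbitrary values. Then flip the variables pairwise independently, each with probability β.

A satisfied clause stays satisfied with probability at least 1 − β. An unsatisfied clause of length greater than k becomes satisfied unless none of its variables is flipped. By Chebyshev's inequality, that has probability at most 1/(kβ) = β. The expected weight is thus at least $(1-\beta)(\alpha_{\rm SAT}-\beta)\mathrm{OPT}$. We try all the points of a sample space of polynomial size and keep the best. □

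## 6. Concluding Remarks

Our bounds are for fixed ε. The constants are large, and so is the exponent of the polynomial running time. It would be interesting to combine logarithmic space with a running time whose exponent does not depend on ε. We also do not know whether the guarantee α itself, with no loss, is attainable in logarithmic space.

Finally, the circuits of Section 4 involve only walks of logarithmic length in graphs of bounded degree. This leaves open the possibility that the same guarantees are attainable in NC¹.
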